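# Friendly SAM Cancels Shared Bias in Least Squares: Recovery at Short Memory, Small Steps and Large Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Friendly SAM (F-SAM) subtracts a moving average of past gradients from the perturbation of Sharpness-Aware Minimization (SAM). We prove that this subtraction can decide whether training finds the right model. We study least squares in which label errors may be correlated with the inputs, provided this correlation is the same for every source of minibatches. The model includes hidden confounding, measurement error and systematic label noise. Our results concern the limit of small learning rate and assume that minibatch gradients have no atoms.

When the momentum factor of the moving average also tends to zero, F-SAM minimizes the training loss plus a multiple of the mean distance between two minibatch gradients. With batch size $b$ and radius at least $\sqrt b$, its error vanishes as $b\to\infty$ **whenever the true parameter is identifiable in the model**. Recovery extends to every momentum factor when the input covariance varies symmetrically across sources and in every direction. In contrast, large-batch SAM cannot settle near the true parameter at any radius if the bias is nonzero. On explicit problems that F-SAM solves, SAM stays near zero for every batch size and every radius. A local recovery result holds for smooth neural networks with a small shared corruption.

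## 1. Introduction

SAM [1] evaluates each minibatch gradient at adversarially perturbed weights. Li et al. [2] split the perturbation into a full gradient component and batch-specific noise. They found that keeping only the noise improves on SAM, and called the resulting method F-SAM. Its advantage in their experiments grows with the label noise, the batch size and the radius. Their convergence theorem, however, uses a decaying radius and gives the same guarantee as for SAM. It leaves open whether removing the full gradient changes what can be learned.

We show that it does. A systematic error in the data adds nearly the same vector to the gradient of every large minibatch. This vector belongs to the full gradient, and it cancels in the difference of two minibatch gradients. At the true parameter, the minibatch gradients therefore *agree*, although they do not *vanish*.

SAM is drawn toward points where these gradients are small, and the bias displaces such points. F-SAM is drawn toward points where they agree. Because the perturbation is normalized, this pull keeps its strength until sampling noise takes over. A finite radius can thus overcome the bias.

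All results are for the small learning rate limit, with atomless minibatch gradients. *Short memory* means that the momentum factor also tends to zero. Our contributions are as follows.

- **Recovery whenever it is possible.** In least squares with shared bias, short-memory F-SAM with radius at least $\sqrt b$ recovers every identifiable parameter as $b\to\infty$, however large the bias (Theorem 4). The batches may come from different environments, or be ordinary i.i.d. batches with heavy-tailed inputs. Symmetrically varying environments allow any momentum factor (Theorem 5).
- **Separation from SAM.** At large batch sizes, keeping any fixed fraction of the full gradient prevents recovery from a nonzero bias at every radius (Theorem 1). On two explicit problems, F-SAM succeeds while SAM fails for every batch size, radius and stopping time (Corollary 1).
- **The mechanism.** We find the exact least-squares objective of short-memory F-SAM (Theorem 2) and its critical radius (Proposition 1). We also obtain a local result for smooth networks (Corollary 2) and the minimax rate for two Gaussian environments (Proposition 2).

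## 2. Related Work

**Understanding SAM.** The benefit of small perturbation batches was studied in [1, 3]. Stochastic differential equation models identify penalties on minibatch gradient norms and on gradient noise, to first order in the radius [4, 5]. Chen et al. [6] separate SAM from SGD in a convolutional model with random label flips, and Baek et al. [7] study SAM's robustness to such flips. Deng and Pang [8] argue that F-SAM enlarges the variation of the perturbation between batches. These works do not give a problem on which F-SAM is consistent and every tuning of SAM fails.

**Invariance and confounding.** Identifying a causal parameter from the equality of gradients across environments is the idea of the causal Dantzig [9]; see also [10, 11]. Explicit penalties on gradient variation across environments appear in [12]. Identification from non-Gaussian inputs goes back at least to Reiersøl [13]. Xu, Gu and Fang [14] show that large-step SGD learns the invariant part of a matrix sensing problem when the environments differ enough.

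We do not claim these identification principles. Our contribution is that F-SAM carries them out without being told the environments or which principle applies, and that SAM does not. The proofs use the ODE method [15] and the idea of exact penalties [16].

## 3. Preliminaries

**F-SAM.** The minibatches $B_t$ are i.i.d., with losses $L_{B_t}$ on $\mathbb R^d$ and mean loss $L=\mathbb E L_B$. We write $B'$ for an independent copy of $B$. Let $\mathrm{norm}(v)=v/\|v\|$, with $\mathrm{norm}(0)=0$. The algorithm of [2] starts from $m_{-1}=0$ and iterates
$$
g_t=\nabla L_{B_t}(w_t),\qquad m_t=\lambda m_{t-1}+(1-\lambda)g_t,
$$
$$
w_{t+1}=w_t-\gamma\nabla L_{B_t}\big(w_t+\rho\,\mathrm{norm}(g_t-\sigma m_t)\big).
$$
Here $\gamma$ is the learning rate, $\rho\ge0$ the radius, $\lambda\in(0,1)$ the momentum factor, and $\sigma\in[0,1]$. F-SAM is $\sigma=1$, SAM is $\sigma=0$, and SGD is $\rho=0$.

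The perturbation direction equals
$$
\mathrm{norm}(g_t-\kappa m_{t-1}),\qquad \kappa=\frac{\sigma\lambda}{1-\sigma+\sigma\lambda}\le\sigma .
$$
For F-SAM, $\kappa=1$ for every $\lambda$. At small $\lambda$, it perturbs along the difference of consecutive minibatch gradients.

**Assumptions.** The following hold throughout, for each batch size considered.

**Assumption 1 (Smoothness).** The gradient $\nabla L_B$ is $\beta_B$-Lipschitz, and $\mathbb E[\beta_B+\|\nabla L_B(0)\|]<\infty$.

**Assumption 2 (No ties).** For every $w$, the law of $\nabla L_B(w)$ has no atoms.

For least squares, Assumption 2 holds if the inputs are nonzero and the labels contain independent noise with a density.

**The small learning rate limit.** Extend the batches to $t\in\mathbb Z$. For $\lambda_0\in[0,1)$, define
$$
\bar m_t(w)=(1-\lambda_0)\sum_{j\ge0}\lambda_0^j\nabla L_{B_{t-j}}(w),\qquad
\xi_t(w)=\nabla L_{B_t}(w)-\kappa\bar m_{t-1}(w).
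$$
The *mean update* is
$$
F(w)=\mathbb E\,\nabla L_{B_0}\big(w+\rho\,\mathrm{norm}\,\xi_0(w)\big).
$$

**Lemma 1.** Fix $w_0,\rho,\kappa,\lambda_0$. For almost every sequence of batches, the following holds as $\gamma\to0$ and $\lambda\to\lambda_0$ at any relative speed. Every sequence of paths $\tau\mapsto w_{\lfloor\tau/\gamma\rfloor}$ has a locally uniformly convergent subsequence, and every limit solves $\dot w=-F(w)$.

The proof is in Appendix A1. We state our results for all solutions $w(\tau)$ of this flow. By Lemma 1, they hold for the iterates on bounded time intervals, up to an error that vanishes almost surely.

*Short-memory F-SAM* is the flow with $\kappa=1$ and $\lambda_0=0$. The ablations SAM-full and SAM-db of [2] replace $\xi_0(w)$ in $F$ by $\nabla L(w)$ and $\nabla L_{B'}(w)$, respectively.

**Least squares with shared bias.** To draw a batch, draw an environment $e$ and then $b$ i.i.d. examples $(x_i,y_i)$ from it. The optimizer never sees $e$. A single environment gives ordinary i.i.d. minibatches. Let
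$$
L_B(w)=\frac1{2b}\sum_i(\langle w,x_i\rangle-y_i)^2,\qquad H_B=\frac1b\sum_i x_ix_i^\top,\qquad \Sigma_e=\mathbb E[xx^\top\mid e].
$$
We assume that $x$ and $y$ have finite second moments and that $\bar\Sigma=\mathbb E\Sigma_e\succeq\mu I$ with $\mu>0$.

**Definition 1.** A vector $w^*$ is a *target* if the error $\varepsilon=y-\langle w^*,x\rangle$ satisfies
$$
\mathbb E[x\varepsilon\mid e]\ \text{ does not depend on } e,\qquad V:=\mathbb E\sqrt{\mathbb E[\|x\varepsilon\|^2\mid e]}<\infty .
$$
It is *identifiable* if it is the only target. Its *bias* is $c=\nabla L(w^*)=-\mathbb E[x\varepsilon]$.

Subject to $V<\infty$, this covers three standard situations.

- **Hidden confounding.** The input is $x=x_0+s$. The pair $(x_0,\varepsilon)$ has an arbitrary fixed joint law, and $s$ is an independent centered shift whose law depends on $e$.
- **Measurement error.** The label is $y=\langle w^*,s\rangle$, and $x$ is $s$ plus independent centered noise with a fixed law.
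- **Systematic label noise.** There is one environment, and $\varepsilon$ is bounded but depends on $x$ arbitrarily.

The minimizer of $L$ is $w^*-\bar\Sigma^{-1}c$. We measure error by $\|w-w^*\|$, which controls the clean test loss $\mathbb E\langle w-w^*,x\rangle^2$ for every test input law with finite second moments.

## 4. Analysis of the Two Components

### 4.1 Effect of the Full Gradient Component

**Theorem 1.** Consider least squares.

(a) Let $w^*$ be a target with $c\ne0$. Take SGD, SAM, SAM-full, SAM-db, or any fixed $\sigma<1$. There are $r_0>0$ and $b_0$ such that, for all $b\ge b_0$, all $\rho\ge0$ and all momentum factors,
$$
\langle c,F(w)\rangle\ge\tfrac12\|c\|^2\qquad\text{whenever }\|w-w^*\|\le r_0 .
$$
Thus this ball contains no equilibrium, and every trajectory in it leaves within time $4r_0/\|c\|$.

(b) Let $q=\mathbb E\|xy\|$. For every batch size and every $\rho\ge0$, SAM satisfies
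$$
\|w(\tau)\|\le\max\{2q/\mu,\ e^{-\mu\tau/2}\|w_0\|\}.
$$

The proof is in Appendix A2. The distance $r_0$ does not shrink as the radius or the batch size grows.

### 4.2 Effect of the Gradient Noise Component

Define the *gradient disagreement*
$$
R(w)=\tfrac12\,\mathbb E\|\nabla L_B(w)-\nabla L_{B'}(w)\| .
$$

**Theorem 2.** For least squares, at every radius and batch size, short-memory F-SAM is the gradient flow of the strongly convex function $L+\rho R$. It converges to the minimizer $w_{\rho,b}$ at rate $e^{-\mu\tau}$.

The proof is in Appendix A3. The identity is exact in $\rho$. Adding the same function to every minibatch loss leaves $R$ unchanged. The corresponding penalty of SAM, $\mathbb E\|\nabla L_B\|$, lacks this invariance.

## 5. Recovery Guarantees for F-SAM

### 5.1 Convergence Analysis

The next theorem applies to general smooth losses. For a point $w^*$, write $H_B=\nabla^2L_B(w^*)$ and
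$$
c=\nabla L(w^*),\qquad \delta=R(w^*),\qquad h=\min_{\|z\|=1}\tfrac12\mathbb E\|(H_B-H_{B'})z\| .
$$
Thus $\delta$ is the disagreement at $w^*$, and $h$ measures how fast disagreement grows away from $w^*$.

**Theorem 3.** Suppose that $L$ is convex within distance $r$ of $w^*$, and that each $\nabla^2L_B$ is $M$-Lipschitz within distance $r+\rho$. Suppose also that
$$
h>0,\qquad \rho\ge 4\|c\|/h,\qquad M(8r+2\rho)\le h,\qquad 8\delta/h<r .
$$
If $\|w_0-w^*\|<r$, then short-memory F-SAM satisfies
$$
\|w(\tau)-w^*\|\le\max\Big\{\frac{8\delta}{h},\ \|w_0-w^*\|-\frac{\rho h\tau}{4}\Big\}.
$$

The proof is in Appendix A3. The final error bound involves neither the bias nor the radius. For least squares $M=0$, so the theorem is global and the bias may be arbitrarily large.

### 5.2 Recovery of Every Identifiable Target

For least squares, let
$$
R_\infty(z)=\tfrac12\mathbb E\|(\Sigma_e-\Sigma_{e'})z\|,\qquad h_\infty=\min_{\|z\|=1}R_\infty(z),
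$$
where $e'$ is an independent environment.

**Theorem 4 (Main result).** Consider least squares with an identifiable target $w^*$. There is a sequence $\eta_b\to0$ such that, for all large $b$, every $\rho\ge\sqrt b$ and every initialization, short-memory F-SAM reaches the ball $\|w-w^*\|\le\eta_b$ in finite time and stays there. Moreover:

(i) If $h_\infty>0$, the conclusion holds for every $b$ and every positive $\rho\ge4\|c\|/h_\infty$, with $\eta_b=8V/(h_\infty\sqrt b)$.

(ii) Suppose there is one environment and $\mathbb P(|\langle x,z\rangle|\ge t)\ge a t^{-\alpha}$ for all unit $z$ and $t\ge1$, where $a>0$ and $2<\alpha<4$. Then $\eta_b=O(b^{1/2-2/\alpha})$.

The proof is in Appendix A4. Identifiability is necessary, since two targets describe the same data distribution and no method can tell them apart. One choice of radius therefore succeeds on every instance of the model on which recovery is possible.

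### 5.3 Arbitrary Momentum Factor

The experiments of [2] use $\lambda$ between $0.6$ and $0.95$. A symmetry condition covers these values.

**Theorem 5.** Consider least squares with a target $w^*$. Suppose that $h_\infty>0$ and that $\Sigma_e-\bar\Sigma$ has the same law as its negative. Fix $\lambda\in(0,1)$, $\rho\ge4\|c\|/h_\infty$ and $\eta>0$. For all large $b$, F-SAM satisfies
$$
\|w(\tau)-w^*\|\le\max\{\eta,\ e^{-\mu\tau/2}\|w_0-w^*\|\}.
$$

The proof is in Appendix A5. Two equally likely environments always satisfy the symmetry condition.

The condition cannot simply be dropped. Let $d=1$, with $\Sigma_e=1$ with probability $0.9$ and $\Sigma_e=2$ otherwise. For fixed $\lambda$, the moving average of these variances lies strictly between $1$ and $2$. As $b\to\infty$, the mean update at $z=w-w^*\ne0$ therefore tends to
$$
1.1z+c-0.7\rho\,\mathrm{sign}(z).
$$
For large $\rho$, its stable zeros lie at distance of order $\rho$ from $w^*$. Short memory succeeds on this example by Theorem 4(i). A more accurate estimate of the full gradient is thus not always better.

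## 6. Consequences

The proofs for this section are in Appendix A6.

### 6.1 Robustness to Label and Input Noise

**Corollary 1.** Let $w^*\neq0$, $w_0=0$ and $\eta>0$. In each problem below, for large enough $A$, SAM satisfies $\|w(\tau)\|\le\eta\|w^*\|$ for every batch size, radius and time. The final error of the indicated F-SAM tends to zero as $b\to\infty$.

(a) *I.i.d. minibatches.* Take any input law with $x\ne0$ almost surely, finite second moments, and $\mathbb E\langle x,z\rangle^4=\infty$ for all $z\neq0$. Let
$$
y=\langle w^*,x\rangle\mathbf 1\{\|x\|>A\}+\nu/A,
$$
with $\nu$ independent and uniform on $[-1,1]$. Use short memory and $\rho=\sqrt b$.

(b) *Gaussian measurement error.* In two equally likely environments, $s\sim N(0,I)$ or $s\sim N(0,2I)$. Let $y=\langle w^*,s\rangle$ and $x=s+A\nu$, with $\nu\sim N(0,I)$ independent. Use any $\lambda\in(0,1)$ and $\rho=16A^2\|w^*\|$.

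### 6.2 Neural Networks

Let $f(x;w)$ have jointly continuous derivatives in $w$ up to order three. We use the square loss, with all data in a fixed compact set.

In environment $e$, each example is clean with probability $1-\pi$. A clean example has $x\sim p_e$ and conditional label mean $f(x;w^*)$. Otherwise the example is drawn from an arbitrary law $Q$ that does not depend on $e$. Let $J_e=\mathbb E_{p_e}[\nabla f\nabla f^\top]$, with gradients taken at $w^*$.

**Corollary 2.** Suppose that $J_ez$ is not almost surely constant for any $z\ne0$. There are positive $\pi_0,r,\rho,C,b_0$, independent of $Q$, with the following property. If $\pi\le\pi_0$ and $b\ge b_0$, then short-memory F-SAM started at distance less than $r$ from $w^*$ reaches and stays within distance $C/\sqrt b$. Assumptions 1 and 2 are needed only near $w^*$.

The final error bound does not depend on the corrupted fraction $\pi$.

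### 6.3 The Critical Perturbation Radius

Return to least squares with a target $w^*$, not necessarily identifiable. The gradients of all environments agree exactly on the affine space $w^*+\ker R_\infty$. Let $w^\dagger$ minimize $L$ on this space, and set
$$
\rho_c=\min\{\rho\ge0:\ |\langle\nabla L(w^\dagger),z\rangle|\le\rho R_\infty(z)\ \text{for all }z\}.
$$

**Proposition 1.** The radius $\rho_c$ is finite. For fixed $\rho$, the minimizer $w_{\rho,b}$ of Theorem 2 converges as $b\to\infty$. Its limit equals $w^\dagger$ if and only if $\rho\ge\rho_c$.

Above $\rho_c$, the large-batch solution of short-memory F-SAM does not depend on the radius at all. If $h_\infty>0$, this solution is $w^*$.

### 6.4 Finite Training Sets

Consider two equally likely environments with centered jointly Gaussian $(x,y)$ and a target $w^*$. Assume $\Sigma_e\preceq2I$ and $\mathbb E[\varepsilon^2\mid e]\le2$. Assume that the singular values of $\Sigma_1-\Sigma_2$ are at least $\Delta\in(0,1]$.

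We have $n$ examples from each environment. A batch consists of all examples of a random environment. To prevent ties, its labels receive fresh $N(0,s^2)$ noise, for any fixed $s\in(0,1]$.

**Proposition 2.** There are absolute constants $C,c_0>0$ such that the following holds for $n\ge Cd/\Delta^2$.

- With probability at least $0.99$, for every $\rho\ge C/\Delta$, short-memory F-SAM has final error at most $C\sqrt{d/n}/\Delta$.
- Every estimator, even one given the environment labels, has error at least $c_0\sqrt{d/n}/\Delta$ with probability at least $1/4$ on some instance.

## 7. Conclusion

The full gradient carries every bias that the minibatches share. In least squares, removing it turns SAM into a method that recovers every identifiable target, in the limit of short memory, small steps and large batches.

The results have limits. We give no rates in $\gamma$ or $\lambda$, and large biases need large radii. Long memory is covered only under symmetry, and the network result is local. The gain concerns clean labels or shifted inputs, since the minimizer of $L$ is optimal on the corrupted distribution itself. Whether this mechanism accounts for the image experiments of [2] remains open.

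## References

1. P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
2. T. Li, P. Zhou, Z. He, X. Cheng, X. Huang. Friendly sharpness-aware minimization. CVPR, 2024.
3. M. Andriushchenko, N. Flammarion. Towards understanding sharpness-aware minimization. ICML, 2022.
4. E. M. Compagnoni et al. An SDE for modeling SAM: theory and insights. ICML, 2023.
5. H. Luo, M. Harandi, D. Phung, T. Le. Unveiling m-sharpness through the structure of stochastic gradient noise. NeurIPS, 2025.
6. Z. Chen et al. Why does sharpness-aware minimization generalize better than SGD? NeurIPS, 2023.
7. C. Baek, Z. Kolter, A. Raghunathan. Why is SAM robust to label noise? ICLR, 2024.
8. J. Deng, J. Pang. On the implicit flatness bias of sharpness-aware minimization. arXiv:2608.03197, 2026.
9. D. Rothenhäusler, P. Bühlmann, N. Meinshausen. Causal Dantzig. Annals of Statistics, 2019.
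10. R. Rigobon. Identification through heteroskedasticity. Review of Economics and Statistics, 2003.
11. X. Shen, P. Bühlmann, A. Taeb. Causality-oriented robustness. arXiv:2307.10299, 2023.
12. M. Koyama, S. Yamaguchi. Out-of-distribution generalization with maximal invariant predictor. arXiv:2008.01883, 2020.
13. O. Reiersøl. Identifiability of a linear relation between variables which are subject to error. Econometrica, 1950.
14. Y. Xu, Y. Gu, C. Fang. The implicit bias of heterogeneity towards invariance. NeurIPS, 2024.
15. H. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
16. S.-P. Han, O. Mangasarian. Exact penalty functions in nonlinear programming. Mathematical Programming, 1979.
17. P. Lévy. Sur les séries dont les termes sont des variables éventuelles indépendantes. Studia Mathematica, 1931.

# Supplementary Material

We use two elementary inequalities, the first for $v\ne0$:
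$$
\|\mathrm{norm}(v+a)-\mathrm{norm}(v)\|\le2\min\{1,\|a\|/\|v\|\},\tag{1}
$$
$$
\langle v,\mathrm{norm}(v+a)\rangle\ge\|v+a\|-\|a\|\ge\|v\|-2\|a\|.\tag{2}
$$
For least squares with a target, conditional independence and the conditional law of large numbers give
$$
\delta\le\mathbb E\|\nabla L_B(w^*)-c\|\le V/\sqrt b,\qquad \mathbb E\|H_B-\Sigma_e\|\to0\quad(b\to\infty).\tag{3}
$$
We write $\bar\beta=\mathbb E\|x\|^2$, so that $\mathbb E\|H_B\|\le\bar\beta$.

## A1. Proof of Lemma 1

Put $\Gamma_t=1+\beta_{B_t}+\|\nabla L_{B_t}(0)\|$ and $\bar\Gamma=\mathbb E\Gamma_0$. For $v\in\mathbb R^d$ and integers $N\ge1$, define
$$
f_t(v)=\nabla L_{B_t}(v+\rho\,\mathrm{norm}\,\xi_t(v)),\qquad
\chi_{t,N}(v)=\Gamma_t\min\Big\{1,\frac{\Gamma_t}{N\|\xi_t(v)\|}\Big\}.
$$
The map $\xi_0$ is almost surely continuous. Conditioning on earlier batches, Assumption 2 gives $\xi_0(v)\ne0$ almost surely for each $v$. By dominated convergence, $F$ and $\mathbb E\chi_{0,N}$ are continuous, and $\mathbb E\chi_{0,N}(v)\to0$ as $N\to\infty$.

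Splitting according to whether $\Gamma_t\le N\|\xi_t(v)\|$, inequality (1) gives
$$
\Gamma_t\|\mathrm{norm}(\xi_t(v)+a)-\mathrm{norm}\,\xi_t(v)\|\le2N\|a\|+2\chi_{t,N}(v).\tag{4}
$$

Apply the ergodic theorem to the integrable stationary sequences $\Gamma_t$, $f_t(v)$, $\chi_{t,N}(v)$ and $\|\bar m_t(v)\|$, for all rational $v$ and all $N$. On one event of probability one, each such sequence $Z_t$ satisfies
$$
\gamma\sum_{0\le t<\tau/\gamma}Z_t\to\tau\,\mathbb EZ_0\ \text{ locally uniformly},\qquad \gamma\max_{0\le t\le\tau/\gamma}\|Z_t\|\to0 .
$$
We work on this event.

*Compactness.* We have $\|w_{t+1}-w_t\|\le\gamma\Gamma_t(1+\rho+\|w_t\|)$. By Grönwall's inequality, the paths are bounded and asymptotically equicontinuous on bounded intervals. The Arzelà–Ascoli theorem gives convergent subsequences with continuous limits.

*Identification of a limit.* Let $w(\cdot)$ be a limit. Take an interval $[\tau_0,\tau_1]$ of length $\ell$, a rational $v$, and $r$ such that $\|w(\tau)-v\|<r$ on the interval. Eventually $\|w_t-v\|\le r$ for all $t\in I=[\tau_0/\gamma,\tau_1/\gamma)$.

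For these $t$, the difference $D_t=m_t-\bar m_t(v)$ obeys
$$
\|D_t\|\le\lambda\|D_{t-1}\|+(1-\lambda)\Gamma_tr+|\lambda-\lambda_0|\,\|\bar m_{t-1}(v)-\nabla L_{B_t}(v)\| .
$$
Sum over $I$ and multiply by $\gamma$. The boundary term vanishes, because $\gamma\max_t\|g_t\|$ and $\gamma\max_t\|\bar m_t(v)\|$ tend to zero. Since $\lambda\to\lambda_0<1$, we obtain
$$
\limsup\gamma\sum_{t\in I}\|D_{t-1}\|\le r\bar\Gamma\ell .
$$
Hence the errors $a_t=g_t-\kappa m_{t-1}-\xi_t(v)$ satisfy $\limsup\gamma\sum_{I}\|a_t\|\le2r\bar\Gamma\ell$.

By (4), the gradient used at step $t$ differs from $f_t(v)$ by at most $\Gamma_tr+2\rho(N\|a_t\|+\chi_{t,N}(v))$. Summing and passing to the limit gives
$$
\Big\|\frac{w(\tau_1)-w(\tau_0)}{\ell}+F(v)\Big\|\le r\bar\Gamma(1+4\rho N)+2\rho\,\mathbb E\chi_{0,N}(v).
$$
Shrink the interval to a point $\tau$, with $v\to w(\tau)$ and $r\to0$. Then let $N\to\infty$. This yields $\dot w(\tau)=-F(w(\tau))$. ∎

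The equation at time $\tau$ used Assumption 2 only in a neighborhood of $w(\tau)$.

## A2. Proof of Theorem 1

(a) Each method has
$$
F(w)=\nabla L(w)+\rho\,\mathbb E[H_Bu],\qquad u=\mathrm{norm}(\Xi),
$$
where $\Xi$ is $\xi_0(w)/(1-\kappa)$, $\nabla L(w)$ or $\nabla L_{B'}(w)$. Set $\sigma=0$ in the last two cases, and let $\hat c=c/\|c\|$.

If $\|w-w^*\|\le r_0$, then (3) gives
$$
\mathbb E\|\nabla L_B(w)-c\|\le s:=\bar\beta r_0+V/\sqrt b .
$$
Thus $\mathbb E\|\Xi-c\|\le2s/(1-\sigma)$. By (1),
$$
\mathbb E\|u-\hat c\|\le\frac{4s}{(1-\sigma)\|c\|}.
$$

For any $N>0$, we have $\|H_B\|\,\|u-\hat c\|\le N\|u-\hat c\|+2(\|H_B\|-N)_+$. Jensen's inequality then gives
$$
\langle\hat c,\mathbb E[H_Bu]\rangle\ge\mu-\frac{4Ns}{(1-\sigma)\|c\|}-2\,\mathbb E(\|x\|^2-N)_+ .
$$
Choose $N$ so that the last subtracted term is at most $\mu/2$. Next choose $r_0$ and $b_0$ so that the middle term is at most $\mu/2$ and $\bar\beta r_0\le\|c\|/2$. The right side is then nonnegative. Since $\langle\hat c,\nabla L(w)\rangle\ge\|c\|/2$, the claim follows.

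(b) Write $\nabla L_B(w)=H_Bw-a_B$, where $\mathbb E\|a_B\|\le q$. By (2) and $\mathbb E\|H_Bw\|\ge\mu\|w\|$,
$$
\langle w,F(w)\rangle\ge\|w\|(\mu\|w\|-q)+\rho(\mu\|w\|-2q).
$$
This is at least $\mu\|w\|^2/2$ whenever $\|w\|\ge2q/\mu$. ∎

## A3. Proofs of Theorems 2 and 3

For short-memory F-SAM, the direction is $u=\mathrm{norm}(D)$ with $D=\nabla L_B(w)-\nabla L_{B'}(w)$. Exchanging $B$ and $B'$ reverses $u$. Therefore
$$
\mathbb E[H_Bu]=\tfrac12\mathbb E[(H_B-H_{B'})u].\tag{5}
$$

*Theorem 2.* For least squares, $F=\nabla L+\rho\,\mathbb E[H_Bu]$. The vector $D$ is affine in $w$, with symmetric Jacobian $H_B-H_{B'}$. At each $w$ it is almost surely nonzero. So $R$ is convex, and by dominated convergence its gradient is the right side of (5). The function $L+\rho R$ is $\mu$-strongly convex, which gives the rate. ∎

*Theorem 3.* Let $z=w-w^*$ with $\|z\|\le r$. The Lipschitz Hessians give
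$$
\|\nabla L_B(w+\rho u)-\nabla L_B(w)-\rho H_Bu\|\le\rho M(\|z\|+\rho/2).
$$
They also give $D=(H_B-H_{B'})z+a$, where $\mathbb E\|a\|\le2\delta+M\|z\|^2$. By (5) and (2),
$$
\langle z,\mathbb E[H_Bu]\rangle\ge h\|z\|-2\delta-M\|z\|^2 .
$$
Convexity gives $\langle z,\nabla L(w)\rangle\ge-\|c\|\,\|z\|$. Combining these bounds,
$$
\langle z,F(w)\rangle\ge\|z\|\big[\rho h-\|c\|-\rho M(2\|z\|+\rho/2)\big]-2\rho\delta\ge\rho\big(h\|z\|/2-2\delta\big).
$$
Hence $\frac{d}{d\tau}\|z\|\le-\rho h/4$ whenever $8\delta/h\le\|z\|\le r$. The trajectory stays in the ball of radius $r$ and satisfies the stated bound. ∎

## A4. Proof of Theorem 4

Write $h_b(z)=\frac12\mathbb E\|(H_B-H_{B'})z\|$, and let $h_b$ be its minimum on the unit sphere. We will show that
$$
\sqrt b\,h_b\to\infty.\tag{6}
$$
For large $b$, every $\rho\ge\sqrt b$ then exceeds $4\|c\|/h_b$. Theorem 3, with $M=0$ and $r$ arbitrarily large, together with (3), gives the claim with $\eta_b=8V/(\sqrt b\,h_b)$.

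*Variation between environments.* Conditioning on the environments and using Jensen's inequality gives $h_b(z)\ge R_\infty(z)$. This already proves (i).

*Variation within an environment.* Let $B''$ be a conditionally independent batch from the same environment as $B$. Both are independent of $B'$. The triangle inequality gives
$$
h_b(z)\ge\tfrac14\mathbb E\|(H_B-H_{B''})z\|=\frac1{4b}\mathbb E\Big\|\sum_{i=1}^b\zeta_i\Big\|,\qquad \zeta_i=(x_ix_i^\top-x_i''x_i''^\top)z .
$$
Given $e$, the $\zeta_i$ are independent and symmetric. We may therefore multiply them by independent random signs.

A signed sum $S$ of fixed vectors satisfies $\mathbb E\|S\|^4\le3(\mathbb E\|S\|^2)^2$. Hölder's inequality then gives $\mathbb E\|S\|\ge\frac12(\mathbb E\|S\|^2)^{1/2}$. Consequently
$$
\sqrt b\,h_b(z)\ge\tfrac18G_b(z),\qquad G_b(z):=\mathbb E\Big(\frac1b\sum_{i=1}^b\|\zeta_i\|^2\Big)^{1/2}.
$$

The function $G_b$ is a finite seminorm, so it is continuous. It is nondecreasing in $b$, because an average of $b+1$ terms is the mean of its leave-one-out averages and the square root is concave. The conditional strong law and Fatou's lemma give
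$$
\lim_bG_b(z)\ge\mathbb E\sqrt{\mathbb E[\|\zeta_1\|^2\mid e]}\ge\mathbb E\sqrt{\mathbb E[\|xx^\top z\|^2\mid e]}-\mathbb E\|\Sigma_ez\|,
$$
where infinite values are allowed.

*Identifiability.* Suppose that some $z\ne0$ has $R_\infty(z)=0$ and $\sup_bG_b(z)<\infty$. Then $\Sigma_ez$ is constant, and $\mathbb E\sqrt{\mathbb E[\|xx^\top z\|^2\mid e]}<\infty$.

Replacing $w^*$ by $w^*+z$ changes $x\varepsilon$ into $x\varepsilon-xx^\top z$. By Minkowski's inequality, $w^*+z$ is then a second target. This contradicts identifiability.

The continuous functions $\phi_b=\max\{\sqrt b\,R_\infty,\ G_b/8\}$ therefore increase to infinity at every point of the unit sphere. For each $N$, the increasing open sets $\{\phi_b>N\}$ cover this compact sphere, so one of them contains it. This proves (6).

*The rate in (ii).* For unit $z$, we have $\|\zeta_i\|\ge\langle x_i,z\rangle^2-\langle x_i'',z\rangle^2$. The tail bound and Markov's inequality give
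$$
\mathbb P\big(\|\zeta_i\|\ge b^{2/\alpha}/2\big)\ge a/(2b)
$$
for large $b$, uniformly in $z$. At least one of these $b$ independent events occurs with probability at least $1-e^{-a/2}$. Hence
$$
G_b(z)\ge\tfrac12(1-e^{-a/2})\,b^{2/\alpha-1/2},
$$
which gives the stated $\eta_b$. ∎

## A5. Proof of Theorem 5

Let $z=w-w^*$ and $\Psi_b(z)=\mathbb E\langle H_{B_0}z,\mathrm{norm}\,\xi_0(w)\rangle$. Then
$$
\langle z,F(w)\rangle\ge\mu\|z\|^2-\|c\|\,\|z\|+\rho\Psi_b(z).
$$
Since $\Psi_b(z)\ge-\bar\beta\|z\|$, the right side is at least $\mu\|z\|^2/2$ when $\|z\|\ge Z:=2(\|c\|+\rho\bar\beta)/\mu$. It therefore suffices to show that, for large $b$,
$$
\Psi_b(z)\ge h_\infty\|z\|/4\qquad\text{whenever }\eta\le\|z\|\le Z.\tag{7}
$$

*The large-batch limit.* Let $z_b\to z\neq0$, and use the same environments $e_t$ for all batch sizes. Put
$$
Y_j=(\Sigma_{e_{-j}}-\bar\Sigma)z,\qquad \omega_j=(1-\lambda)\lambda^{j-1},\qquad S=Y_0-\sum_{j\ge1}\omega_jY_j .
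$$
The weights $\omega_j$ sum to one, so the bias cancels in $\xi_0$. By (3), $\xi_0(w^*+z_b)\to S$ and $H_{B_0}z_b\to\Sigma_{e_0}z$ in $L^1$.

Lévy's theorem [17] states that a convergent sum of independent real variables has no atom if the product of their largest atom masses is zero. Some coordinate of $Y_0$ is nonconstant, because $h_\infty>0$. Applying the theorem to that coordinate shows that $S\neq0$ almost surely. Hence
$$
\Psi_b(z_b)\to\Psi(z):=\mathbb E\langle\Sigma_{e_0}z,\mathrm{norm}\,S\rangle .
$$
This step does not use symmetry, so it also justifies the example after Theorem 5.

*A lower bound on the limit.* By symmetry, $\mathbb E\,\mathrm{norm}\,S=0$, and we may flip the signs of $Y_1,Y_2,\dots$. Thus
$$
\Psi(z)=\mathbb E\langle Y_0,U\rangle,\qquad U=\mathrm{norm}(T),\qquad T=Y_0+\sum_{j\ge1}\omega_jY_j .
$$

Exchanging $Y_0$ and $Y_j$ changes $T$ into $T'=T-(1-\omega_j)(Y_0-Y_j)$. The map $\mathrm{norm}$ is monotone, since it is a subgradient of the Euclidean norm. Therefore
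$$
0\le\mathbb E\langle Y_0-Y_j,\ U-\mathrm{norm}\,T'\rangle=2\,\mathbb E\langle Y_0-Y_j,U\rangle .
$$
It follows that
$$
2\Psi(z)\ge\mathbb E\langle Y_0,U\rangle+\sum_j\omega_j\mathbb E\langle Y_j,U\rangle=\mathbb E\|T\|\ge\mathbb E\|Y_0\|\ge h_\infty\|z\| .
$$

If (7) failed for infinitely many $b$, a convergent subsequence of violating points would contradict this bound. ∎

## A6. Proofs for Section 6

**Corollary 1.** By Theorem 1(b), the claim about SAM follows once $q/\mu\to0$ as $A\to\infty$.

In (a), $\mu$ is fixed and
$$
q\le\|w^*\|\,\mathbb E\big[\|x\|^2\mathbf 1\{\|x\|>A\}\big]+\mathbb E\|x\|/A\to0 .
$$
The error $\varepsilon$ is bounded, so $w^*$ is a target. A second target $w^*+z$ would force $\mathbb E\|xx^\top z\|^2<\infty$, contradicting $\mathbb E\langle x,z\rangle^4=\infty$. The noise $\nu$ gives Assumption 2, so Theorem 4 applies.

In (b), $\mu\ge A^2$, and Cauchy–Schwarz gives $q\le\sqrt{2d(2+A^2)}\,\|w^*\|$. The vector $w^*$ is a target with $c=A^2w^*$, and $h_\infty=1/4$. Given $e$, each $\nabla L_B(w)$ is a nonconstant polynomial in Gaussian variables, which gives Assumption 2. So Theorem 5 applies. ∎

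**Corollary 2.** Let $G$ bound the first three derivatives of every per-example loss within distance $2$ of $w^*$. Put
$$
h_J=\min_{\|z\|=1}\tfrac12\mathbb E\|(J_e-J_{e'})z\|>0 .
$$
The least eigenvalue $\mu_J$ of $\mathbb EJ_e$ is also positive, because a null vector would satisfy $J_ez=0$ almost surely.

Let $L_Q$ be the expected loss under $Q$. In environment $e$, the mean gradient at $w^*$ is $\pi\nabla L_Q(w^*)$. The mean Hessian there is $(1-\pi)J_e+\pi\nabla^2L_Q(w^*)$. For $\pi\le1/2$, it follows that
$$
\|c\|\le\pi G,\qquad\delta\le G/\sqrt b,\qquad h\ge h_J/2 .
$$
We may take $M=G$. Within distance $r$ of $w^*$, we have $\nabla^2L\succeq(\mu_J/2-\pi G-Gr)I$.

Choose
$$
r=\rho=\min\Big\{\frac12,\frac{h_J}{20G},\frac{\mu_J}{4G}\Big\},\qquad \pi_0=\min\Big\{\frac12,\frac{\rho h_J}{8G},\frac{\mu_J}{4G}\Big\}.
$$
For large $b$, all hypotheses of Theorem 3 hold, with final error at most $16G/(h_J\sqrt b)$.

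To apply Lemma 1, multiply the losses by a smooth compactly supported cutoff equal to one within distance $2$ of $w^*$. The limiting paths stay within distance $r$. The cutoff therefore does not affect the iterates for small $\gamma$ and $\lambda$. ∎

**Proposition 1.** The gradient $\nabla L(w^\dagger)$ is orthogonal to $\ker R_\infty$, and $R_\infty$ is a norm on the orthogonal complement. Hence $\rho_c<\infty$.

By (3),
$$
|R(w)-R_\infty(w-w^*)|\le\delta+\|w-w^*\|\,\mathbb E\|H_B-\Sigma_e\|\to0
$$
locally uniformly. Strong convexity then shows that $w_{\rho,b}$ converges to the minimizer of $L(w)+\rho R_\infty(w-w^*)$.

The directional derivative of this convex function at $w^\dagger$ is $\langle\nabla L(w^\dagger),z\rangle+\rho R_\infty(z)$. It is nonnegative for all $z$ exactly when $\rho\ge\rho_c$. ∎

**Proposition 2.** *Upper bound.* Apply Gaussian covariance concentration to $(x,\varepsilon)$ in each environment. With probability at least $0.99$, the empirical means of $xx^\top$ and $x\varepsilon$ are within $O(\sqrt{d/n})$ of their expectations, in operator and Euclidean norm.

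Condition on such a training set. The added label noise gives Assumption 2 and contributes $O(\sqrt{d/n})$ in mean norm to the batch gradient. For the resulting batch law,
$$
h=\tfrac14\sigma_{\min}(\hat\Sigma_1-\hat\Sigma_2)\ge\Delta/8,\qquad\delta=O(\sqrt{d/n}),\qquad\|\nabla L(w^*)\|=O(1).
$$
Theorem 3 with $M=0$ gives the bound.

*Lower bound.* Put $a=\Delta/2$. For $\|w\|\le1/2$, let $(x,y)$ have covariance
$$
\begin{pmatrix}(1\pm a)I&\pm aw\\ \pm aw^\top&1\pm a\|w\|^2\end{pmatrix}
$$
in the two environments. With $\varepsilon=y-\langle w,x\rangle$, both environments have $\mathbb E[x\varepsilon]=-w$ and $\mathbb E\varepsilon^2=1+\|w\|^2$. So this is an instance with target $w$.

The eigenvalues of these matrices lie in $[3/8,13/8]$. The Kullback–Leibler divergence of the training set from the instance $w=0$ is therefore $O(n\Delta^2\|w\|^2)$.

Let $\eta=c_1\sqrt{d/n}/\Delta$ for a small absolute constant $c_1$, so that $\eta\le1/2$. The ball of radius $\eta$ contains $4^d$ points at mutual distance at least $\eta/4$. By Fano's inequality, every estimator errs by at least $\eta/8$ on one of them with probability at least
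$$
1-\frac{O(c_1^2d)+\log2}{d\log4}\ge\frac14 .\qquad∎
$$
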